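# Exact Martingale Posterior Sampling at Bounded Expected Cost, with Application to von Mises–Fisher Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric martingale posterior is the law of the limit of an infinite predictive recursion. Existing samplers stop the recursion and either drop the remainder or replace it by a Gaussian. We show that the limit can be sampled exactly, at an expected cost that is bounded uniformly in the sample size. The sampler uses a random horizon and a terminal acceptance test. It accesses the model only through simulation and evaluation of the score and the update. It covers the raw-score and Fisher-preconditioned recursions for von Mises–Fisher models on the whole parameter space. We also show that raw scores alone reproduce the Fisher-preconditioned posterior, at bounded expected cost, with total variation error $O(n^{-b})$ for any prescribed $b$. Finally, we prove an obstruction in dimension two or more: for a family of smooth models with bounded scores, no sampler that sees only predictive increments is exact at finite expected cost.

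## 1 Introduction

Many models for directions, axes and frames are exponential families on a compact manifold. The basic case is the von Mises–Fisher (vMF) family, $p(x\mid c)\propto\exp(c^\top x)$ for $x\in S^{p-1}$ and $c\in\mathbb R^p$. It is easy to simulate and has a simple score, which makes it well suited to predictive methods of inference.

The martingale posterior of Fong, Holmes and Walker (2023) describes uncertainty by imputing the unobserved part of the population. In its parametric form, one starts from an estimate $\theta_n$ based on $n$ observations and iterates

$$
\widetilde X_{N+1}\sim p(\cdot\mid\theta_N),\qquad
\theta_{N+1}=\theta_N+\frac{H(\widetilde X_{N+1},\theta_N)}{N+1},\qquad N\ge n, \tag{1}
$$

where the update $H$ has mean zero. The posterior $\Pi_n$ is the law of $\theta_\infty=\lim_N\theta_N$. Write $s$ for the score and $I$ for the Fisher information. The main choices are the raw score $H=s$ and the Fisher-preconditioned update $H=I^{-1}s$ (Holmes and Walker, 2023; Cui and Walker, 2025; Fong and Yiu, 2026).

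Apart from closed-form cases such as the Pólya urn, $\Pi_n$ is computed by truncation. Fong and Yiu (2026) add a Gaussian tail to the stopped path, and Agnoletto, Rigon and Dunson (2026) use a similar correction in regression. Our starting point is Xu, Chen and Jiang (2026). They combine a Gaussian tail with raw-score paths and impose the inverse-information scale by a terminal linear map, so that no preconditioning is needed along the path. They prove an error bound for smooth test functions and a Bernstein–von Mises limit at fixed simulation depth. As they note, this limit gives no asymptotic advantage over the Wald approximation.

Their construction raises the question of how much a bounded amount of simulation and a terminal correction can achieve. We give three answers.

1. **Truncation error can be removed entirely.** For smooth models satisfying polynomial growth conditions, we sample $\Pi_n$ exactly for every $n\ge1$. The expected cost is bounded in $n$ (Theorems 1 and 2).
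2. **Fisher preconditioning can be reproduced to every order.** At bounded expected cost, raw scores give draws within $O(n^{-b})$ of the preconditioned posterior in total variation, for any prescribed $b$ (Theorem 3).
3. **Increments alone are not enough.** The exact sampler evaluates the score of one simulated observation at several parameter values. For $p\ge2$, a sampler that sees only increments cannot in general be exact at finite expected cost (Theorem 4).

To our knowledge, no exact sampler for a general class of martingale posteriors was previously available.

The closest work concerns diffusions. Blanchet and Zhang (2020) sample general elliptic diffusions exactly, with infinite expected cost. Blanchet, Jin and Liu (2026) obtain finite expected cost from a randomized parametrix. Like them, we freeze the covariance at the terminal point and let a leading term dominate every realization of a signed correction. They use exact evaluations of the diffusion coefficient and the existence of transition densities. Neither is available for (1): the covariance is an unknown expectation, and a step may be discrete or supported on a sphere. Theorem 4 shows that the form of access to the covariance can decide whether exact sampling at finite cost is possible.

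Several other ideas are borrowed. Parametrix and Edgeworth expansions for Markov chains appear in Konakov and Mammen (2005). Approximate fundamental solutions with nonnegative defects are used in Monte Carlo methods for partial differential equations (Ermakov, Nekrutkin and Sipin, 1989). Devroye (1986) uses local limit theorems to sample sums of independent variables with a known law. Our estimators use the Bernoulli factory of Huber (2016), Poisson estimators (Beskos et al., 2006), and randomized telescoping (McLeish, 2011; Rhee and Glynn, 2015).

Section 2 describes the sampler. Section 3 states the guarantees and specializes them to directional models. Section 4 discusses limitations, and the Appendix contains the complete proofs.

## 2 Methodology

### 2.1 Predictive Resampling and Access to the Model

Let $\Theta\subseteq\mathbb R^p$ be open. The densities $p(x\mid\theta)>0$ and the update $H(x,\theta)$ are smooth in $\theta$, with $\mathbb E_\theta H(X,\theta)=0$. We condition on the data, so $\theta_n$ is fixed. For a multi-index $\alpha$, put

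$$
M_\alpha(\theta)=\mathbb E_\theta H^\alpha,\qquad
\Sigma(\theta)=\mathbb E_\theta HH^\top,\qquad
P_Nf(\theta)=\mathbb E_\theta f(\theta+H/N).
$$

The sampler may make two kinds of model call.

- **Simulate**$(\theta)$ returns $X\sim q(\cdot\mid\theta)$ and the weight $w(X,\theta)=p(X\mid\theta)/q(X\mid\theta)$.
- **Score**$(X,\theta')$ returns $s(X,\theta')$ and $H(X,\theta')$ for a previously simulated $X$.

For all the directional models below, $q=p$ and $w\equiv1$. Allowing a positive density $q$ with heavier tails lets us also treat unbounded scores. No moment is assumed to be available in closed form.

We work in exact real arithmetic. The cost counts model calls, elementary operations and standard random variates. It also counts tests of membership in $\Theta$ and evaluations of a known function $V\ge1$, which controls the local regularity of the model (Assumption 1).

### 2.2 A Tail Kernel with Nonnegative Defects

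The error of a Gaussian tail is a signed measure, so it cannot be corrected by adding probability mass. We construct a tail kernel that always falls short of the target, and whose shortfall decreases with each predictive step.

Fix an integer $b\ge4$ and set $J=2b+2$. For a state $\theta$ at time $N$ and a candidate limit $y\in\Theta$, write

$$
\epsilon=N^{-1/2},\qquad z=(\theta-y)/\epsilon .
$$

Let $g$ be the $\mathcal N_p\{0,\Sigma(y)\}$ density, and let $\sigma^2=\sigma(y)^2\ge1$ be a known bound on $w\|H\|^2$ at $y$. Define

$$
Q(\epsilon,z)=1+\sum_{j=1}^J\epsilon^jQ_j(z),\qquad
F(z)=\sum_{i=1}^p\cosh(z_i/\sigma),\qquad
\phi(\epsilon,z)=1-\epsilon^JF(z).
$$

The $Q_j$ are polynomials of Edgeworth type, defined by recursion (9) below. Their dependence on $y$ is suppressed. For a large constant $K$, the tail kernel and its defect are

$$
\ell_N(\theta,y)=\mathbf 1\{N\ge KV(y)^K\}\,\epsilon^{-p}g(z)\,Q(\epsilon,z)\,\phi_+(\epsilon,z),
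\qquad
\rho_N=P_{N+1}\ell_{N+1}-\ell_N . \tag{2}
$$

Here $\phi_\pm=\max(\pm\phi,0)$, and $P_{N+1}$ acts on $\theta$. Both kernels are zero for $y\notin\Theta$. The factor $Q$ makes the defect small, and the factor $\phi_+$ makes it nonnegative.

### 2.3 The Exact Sampler

Let $h(z)\propto(1+\|z\|^2)^{-(p+\nu)/2}$ be a Student density, and put $h_N(u)=N^{p/2}h(\sqrt N u)$. Define the horizon probabilities

$$
\omega_N=\tfrac12\{N^{-b}-(N+1)^{-b}\},\qquad \omega_\circ=1-\sum_{N\ge n}\omega_N\ge\tfrac12 .
$$

Theorem 1 supplies integers $\nu,m$, a constant $C_*$, and unbiased estimators that satisfy, with $U=V^m$,

$$
0\le\widehat\ell_N(\theta,y)\le C_*U(\theta)h_N(y-\theta),\qquad
0\le\widehat\rho_N(\theta,y)\le C_*\omega_NU(\theta)h_N(y-\theta). \tag{3}
$$

Since $U$ may be unbounded, we simulate paths under a tilt. With $C_m$ from Assumption 1, set $\beta_N=1+2C_mN^{-2}$ and $\beta=e^{2C_m}$, and define

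$$
\widetilde P_N(\theta,d\theta')=\frac{U(\theta')}{\beta_NU(\theta)}P_N(\theta,d\theta'). \tag{4}
$$

This kernel has mass less than one, and the path is killed with the remaining probability. Appendix A.3 shows how to simulate it from model calls.

**Algorithm 1 (Exact martingale posterior sampler).** Repeat the following trial independently until a value $Y$ is accepted, and return it.

1. Draw $u$ uniformly on $(0,1)$ and set $N=\lfloor(2u)^{-1/b}\rfloor$.
2. If $N<n$, draw $Y\sim h_n(\cdot-\theta_n)$ and accept it with probability
$$
\frac{\widehat\ell_n(\theta_n,Y)}{\beta\,\omega_\circ C_*U(\theta_n)h_n(Y-\theta_n)} .
$$
3. If $N\ge n$, run (4) from $\theta_n$ to time $N$, and reject if the path is killed. Otherwise call its endpoint $\widetilde\theta_N$, draw $Y\sim h_N(\cdot-\widetilde\theta_N)$, and accept it with probability
$$
\frac{\prod_{j=n+1}^N\beta_j}{\beta}\cdot
\frac{\widehat\rho_N(\widetilde\theta_N,Y)}{\omega_NC_*U(\widetilde\theta_N)h_N(Y-\widetilde\theta_N)} .
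$$

Separate runs give independent draws and need no synchronization. If $\widehat I$ is computed from the data or from an independent ensemble, then $\theta_n+\widehat I^{-1}(Y-\theta_n)$ is an exact infinite-horizon version of the post-corrected draw of Xu, Chen and Jiang (2026).

## 3 Theoretical Guarantees for Exact Predictive Resampling

Let $B_\theta$ be the closed ball of radius $1/V(\theta)$ about $\theta$, and define

$$
L_k(x,\theta)=1+\max_{|\alpha|\le k}\sup_{\theta'\in B_\theta}
\bigl\{\|\partial^\alpha H(x,\theta')\|+\|\partial^\alpha s(x,\theta')\|\bigr\}
+\sup_{N\ge2}V\{\theta+H(x,\theta)/N\}.
$$

All derivatives here are taken in the parameter.

**Assumption 1 (Polynomial regularity).** The updates remain in $\Theta$. There are a known Borel function $V:\Theta\to[1,\infty)$ and known constants $C_k\ge1$ such that, for all $x$, $\theta$, $k\ge1$ and $N\ge2$:

(i) $B_\theta\subset\Theta$, $\;V(\theta)/2\le V\le2V(\theta)$ on $B_\theta$, and $\Sigma(\theta)\succeq V(\theta)^{-1}I_p$;

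(ii) $w(x,\theta)L_k(x,\theta)^k\le C_kV(\theta)^{C_k}$;

(iii) $P_NV^k\le(1+C_kN^{-2})V^k$.

We take $\sigma(y)^2=C_2V(y)^{C_2}$. If $\Theta=\mathbb R^p$, the functions $H$ and $s$ and all their derivatives are bounded, and $\Sigma$ is uniformly nonsingular, then a constant $V$ suffices. A growing $V$ allows the information to degenerate, as it does for highly concentrated vMF distributions.

Below, $C$ denotes a constant that may change between occurrences. It can be computed from $p$, $b$ and finitely many of the $C_k$.

### 3.1 Exactness and Expected Cost

**Theorem 1 (Positive random-horizon representation).** *Suppose Assumption 1 holds and $b\ge4$. One can choose $\nu,K,m,C_*$, independently of $n$ and $\theta_n$, with the following properties.*

*(a) The kernels in (2) have unbiased estimators satisfying (3). For $Y\sim h_N(\cdot-\theta)$, the expected cost of $\widehat\ell_N(\theta,Y)$ is at most $CV(\theta)^C$. The expected cost of $\widehat\rho_N(\theta,y)$ is at most $CN$.*

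*(b) The recursion (1) converges almost surely in $\Theta$, and $\Pi_n$ has the density*

$$
\pi_n(y)=\ell_n(\theta_n,y)+\sum_{N\ge n}\mathbb E\,\rho_N(\theta_N,y). \tag{5}
$$

*Proof sketch.* The polynomials $Q_j$ cancel the one-step defect through relative order $\epsilon^{J+2}$. The factor $\phi$ then contributes at least a constant times $\epsilon^{J+2}F$, which dominates every realization of an unbiased estimator of the remainder. Large jumps and the passage from $\phi$ to $\phi_+$ contribute only nonnegative terms. Telescoping gives (5). See Appendix A.2.

**Theorem 2 (Exact sampling at bounded cost).** *Under Assumption 1, for every $n\ge1$ and $\theta_n\in\Theta$, Algorithm 1 terminates almost surely and its output has law exactly $\Pi_n$. Moreover,*

$$
\mathbb E(\text{total cost})\le CV(\theta_n)^C,\qquad
\mathbb E\{\text{number of steps of }(4)\}\le CV(\theta_n)^Cn^{1-b}.
$$

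*Proof sketch.* By (4) and (5), the value accepted in one trial has subprobability density $\pi_n/\{\beta C_*U(\theta_n)\}$. A path to time $N$ has expected cost of order at most $N^3$, and it is requested with probability $O(N^{-b-1})$. See Appendix A.3.

If $\theta_n$ is consistent for a point of $\Theta$, then $V(\theta_n)=O_p(1)$. The cost per draw therefore stays bounded as $n$ grows, and the probability of taking any predictive step tends to zero.

### 3.2 Calibration to Every Order without the Fisher Information

For $H=I^{-1}s$, Algorithm 1 evaluates the preconditioned update, as the recursion itself does. Its main branch, however, can be run from raw scores.

**Theorem 3 (Raw-score calibration to every order).** *Suppose Assumption 1 holds for $H=I^{-1}s$, but **Score** returns only $s$. For every integer $b\ge4$ there is a sampler with expected cost at most $CV(\theta_n)^C$ whose output law $\Pi_n^{(b)}$ satisfies*

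$$
\|\Pi_n^{(b)}-\Pi_n\|_{\mathrm{TV}}\le CV(\theta_n)^Cn^{-b},\qquad n\ge1 .
$$

*Proof sketch.* The coefficients of $\ell_n$ are polynomials in $I^{-1}$ and derivatives of raw-score moments, all of which have bounded unbiased estimators. By (3) and (5), $\ell_n$ lies below $\pi_n$ and misses mass $O(n^{-b})$. See Appendix A.4.

### 3.3 A Lower Bound for Samplers Based on Increments

Call a randomized sampler *increment-only* if its only access to the model is the following. It chooses a point $\theta$, possibly using earlier answers, and receives $s(X,\theta)$ for a fresh $X\sim p(\cdot\mid\theta)$.

This class contains the raw-score samplers of Xu, Chen and Jiang (2026), with pathwise or pooled calibration. It also allows arbitrary stopping rules, restarts and nonlinear terminal corrections.

**Theorem 4 (Increments do not suffice).** *Let $p\ge2$ and $H=s$. There is a family of models with uniformly bounded scores, all satisfying Assumption 1 with $w\equiv1$, the same constant $V$ and the same $C_k$, for which the following holds. For any $n$ and $\theta_n$, an increment-only sampler that is exact throughout the family has an infinite expected number of queries under some member of the family.*

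*Proof sketch.* Perturb the information in a small region. A finite expected number of queries would bound the change in the posterior by the $L^1$ size of the perturbation, on average over its location. At fine scales that change is a second-order Riesz transform of the perturbation, which admits no such bound. See Appendix A.5.

On the same family, Algorithm 1 has uniformly bounded expected cost. The only additional operation it uses is scoring a simulated observation at other parameter values.

### 3.4 Specialization to von Mises–Fisher and Related Models

**Corollary 1.** *Assumption 1, and hence Theorem 2, holds in the following cases.*

*(a) The vMF model with $c\in\mathbb R^p$ and $w\equiv1$, for both $H=s$ and $H=I^{-1}s$.*

*(b) The raw-score recursion, with $w\equiv1$, for any minimal exponential family $p(x\mid c)\propto\exp\{c^\top T(x)\}$ with polynomial $T$ and uniform base measure on a sphere, a connected Stiefel manifold or $SO(d)$. This includes the Fisher–Bingham and matrix Langevin families.*

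*(c) The gamma family with known shape and mean $\theta$, with $H=I^{-1}s=x-\theta$ and $q(\cdot\mid\theta)=p(\cdot\mid2\theta)$.*

The proof is in Appendix A.6. No restriction to bounded concentration is needed. Case (c) includes the exponential example of Fong and Yiu (2026) and, after squaring the observations, their normal variance example.

## 4 Concluding Remarks

For the models considered here, the infinite predictive continuation need not be a source of approximation error. Any guarantee proved for the ideal law $\Pi_n$ applies to the output of Algorithm 1, with no condition on a simulation depth.

These are complexity results. The constants have not been optimized and may grow very quickly with $p$ and $b$. We report no experiments and do not claim that Algorithm 1, as written, is faster than a Gaussian hybrid at ordinary tolerances. Like other rejection methods, it needs known bounds on the model.

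Three questions remain open: whether Theorem 3 can be made exact, whether increments suffice when $p=1$, and whether the cost can be made polynomial in $p$.

## A Appendix

### A.1 Auxiliary Results

All estimators below are unbiased, and their bounds hold for every realization. Factors in a product are generated independently, conditionally on any shared inputs.

**Lemma 1 (Huber, 2016, Theorem 1).** *Let $A>1$ and $\eta\in(0,1)$ be known. From independent coins with unknown success probability $r\le(1-\eta)/A$, one can generate a coin with success probability $Ar$, using at most $9.5A/\eta$ input coins on average.*

Huber's algorithm performs a bounded number of operations per input coin.

**Lemma 2 (Functions of a mean).** *Suppose $a$ has an estimator with values in $[-B,B]$.*

*(i) If $B\le1$, then $e^a$ has an estimator bounded by $e$ that uses one copy on average.*

*(ii) Suppose $a\ge a_0$ for a known $a_0\in(0,B)$, and let $t\ge0$. Then $a^{-1/2}$ has an estimator in $[0,2B^{1/2}/a_0]$, and $e^{-ta}$ has an estimator in $[0,e^{-ta_0/2}]$. They use at most $C(B/a_0)^2$ and $CtB^2/a_0$ copies on average, respectively.*

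*Proof.* For (i), take $e\prod_{i\le\Gamma}\widehat a_i$ with $\Gamma\sim\mathrm{Poisson}(1)$.

For (ii), one copy yields a coin with probability $(B-a)/(2B)$. Apply Lemma 1 with

$$
A=\frac{2B}{B-a_0/2},\qquad \eta=\frac{a_0/2}{B-a_0/2}.
$$

If $Z$ is the resulting coin, then $\widetilde a=B-(B-a_0/2)Z$ has mean $a$ and lies in $[a_0/2,B]$. It uses at most $38B/a_0$ copies on average.

We have $a^{-1/2}=B^{-1/2}\sum_{j\ge0}c_j(1-a/B)^j$, where $c_j=\binom{2j}{j}4^{-j}\le1$. Put $r=1-a_0/(2B)$, draw $\Gamma$ with $\mathbb P(\Gamma=j)=(1-r)r^j$, and draw $\Gamma'\sim\mathrm{Poisson}(tB)$. The required estimators are

$$
\frac{c_\Gamma}{B^{1/2}(1-r)}\prod_{i\le\Gamma}\frac{1-\widetilde a_i/B}{r}
\qquad\text{and}\qquad
e^{-ta_0/2}\prod_{i\le\Gamma'}\Bigl(1-\frac{\widetilde a_i-a_0/2}{B}\Bigr).
$$

Every factor in the two products lies in $[0,1]$. ∎

Put $\Lambda=V(y)+\|z\|$. Call a quantity *tame* if it has an estimator whose absolute value and expected cost are at most $C\Lambda^C$. For quantities that do not involve $z$, take $z=0$. Sums and products of tame quantities are tame.

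**Lemma 3 (Moments and the Gaussian density).** *The moments $M_\alpha$ are smooth. Each $\partial^\tau M_\alpha(\theta)$ with $\theta\in B_y$ is tame, as are the entries of $\Sigma(y)^{-1}$. The density $g(z)$ has an estimator of expected cost at most $C\Lambda^C$ with*

$$
0\le\widehat g(z)\le CV(y)^C\exp\{-\|z\|^2/(4\sigma^2)\}. \tag{6}
$$

*Proof.* Let $f$ be a polynomial in $H$, $s$ and their derivatives. By Assumption 1(i)–(ii), $\mathbb E_\theta|f|$ and $\mathbb E_\theta\|\nabla f+fs\|$ are locally bounded. Fubini's theorem expresses increments of $\mathbb E_\theta f$ along segments as line integrals of $\mathbb E_\theta(\nabla f+fs)$. Thus $\mathbb E_\theta f$ is locally Lipschitz. The same argument shows that the integrand is continuous, so

$$
\nabla\mathbb E_\theta f=\mathbb E_\theta(\nabla f+fs).
$$

By induction, $\partial^\tau M_\alpha$ is the expectation of a polynomial in $H$, $s$ and their derivatives.

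Now fix a simulated $X$, and let $f$ be a coordinate of $H(X,\cdot)$ or $s(X,\cdot)$. For $|\tau|=r\ge1$, let $d_j$ be the forward difference quotient for $\partial^\tau f(\theta)$ with mesh $2^{-j}/\{rV(\theta)\}$. Its nodes lie in $B_\theta$, and

$$
|d_j-\partial^\tau f(\theta)|\le C2^{-j}L_{r+1}(X,\theta).
$$

Draw $\Gamma\ge1$ with $\mathbb P(\Gamma=j)=2^{-j}$. Then $d_0+2^\Gamma(d_\Gamma-d_{\Gamma-1})$ has conditional mean $\partial^\tau f(\theta)$, is bounded by $CL_{r+1}$, and uses boundedly many calls. Substitute such estimators into the polynomial and multiply by $w$. Assumption 1(ii) and $V(\theta)\le2V(y)$ show that $\partial^\tau M_\alpha(\theta)$ is tame.

The determinant and adjugate of $\Sigma=\Sigma(y)$ are therefore tame, and $\det\Sigma\ge V(y)^{-p}$. Lemma 2(ii) gives a nonnegative tame estimator of $(\det\Sigma)^{-1/2}$. It follows that $\Sigma^{-1}$ is tame.

Finally, for $z\ne0$, the tame quantity $a=z^\top\Sigma^{-1}z/\|z\|^2$ is at least $\sigma^{-2}$. Apply Lemma 2(ii) with $t=\|z\|^2/2$, and multiply by the estimator of $(2\pi)^{-p/2}(\det\Sigma)^{-1/2}$. For $z=0$ only the latter factor is needed. ∎

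### A.2 Proof of Theorem 1

**Step 1: the polynomials.** Fix $y\in\Theta$. For $u\in\mathbb R^p$ and a smooth function $W(\epsilon,z)$, put

$$
\lambda_t=(1+t^2)^{1/2},\qquad z_t=\lambda_tz+\frac{tu}{\lambda_t},\qquad
\Psi_W(t;u)=\lambda_t^p\,\frac{g(z_t)}{g(z)}\,W(t/\lambda_t,z_t).
$$

One step of (1) from $\theta=y+\epsilon z$, with $H=u$, changes $(\epsilon,z)$ to $(\epsilon',z')=(\epsilon/\lambda_\epsilon,z_\epsilon)$.

The Taylor coefficients of $\Psi_W$ at $t=0$ are polynomials in $u$. Define a formal power series $\mathcal DW$ as follows: expand $\Psi_W(\epsilon;u)-W(\epsilon,z)$ in $\epsilon$, and replace each $u^\alpha$ by the Taylor series of $M_\alpha(y+\epsilon z)$. Let

$$
\mathcal A=\tfrac12\operatorname{tr}(\Sigma\nabla^2)-\tfrac12z^\top\nabla,\qquad \Sigma=\Sigma(y).
$$

Since $\Sigma\nabla g=-zg$, direct differentiation gives

$$
\bigl\{\tfrac{p-j}{2}+\tfrac12z^\top\nabla+\tfrac12\operatorname{tr}(\Sigma\nabla^2)\bigr\}(gf)=g\,(\mathcal A-j/2)f. \tag{7}
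$$

Now $z_t=z+tu+t^2z/2+O(t^3)$, and the first moments of $H$ vanish identically. Hence (7) yields

$$
\mathcal D\{\epsilon^jf(z)\}=\epsilon^{j+2}\Bigl\{(\mathcal A-j/2)f+\sum_{i\ge1}\epsilon^i\mathcal A_{i,j}f\Bigr\}. \tag{8}
$$

Each $\mathcal A_{i,j}$ is a differential operator whose coefficients are polynomials in $z$, $\Sigma^{-1}$ and finitely many $\partial^\tau M_\alpha(y)$. Set $Q_0=1$ and solve

$$
(\mathcal A-j/2)Q_j=-\sum_{i=1}^j\mathcal A_{i,j-i}Q_{j-i},\qquad j=1,\dots,J. \tag{9}
$$

The operator $-(z^\top\nabla+j)/2$ is diagonal and invertible on monomials, and $\operatorname{tr}(\Sigma\nabla^2)$ lowers the degree. So (9) has a unique polynomial solution, given by a finite Neumann series. Its coefficients are tame by Lemma 3. By (8) and (9), as formal series,

$$
\mathcal D(Q\phi)=\epsilon^{J+2}D_0+O(\epsilon^{J+3}),\qquad D_0=(J/2-\mathcal A)F. \tag{10}
$$

Explicitly,

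$$
D_0=\frac J2F+\frac12\sum_i\frac{z_i}{\sigma}\sinh\frac{z_i}{\sigma}-\frac12\sum_i\frac{\Sigma_{ii}}{\sigma^2}\cosh\frac{z_i}{\sigma}.
$$

Estimate $\Sigma_{ii}$ by $wH_i^2\in[0,\sigma^2]$, simulated at $y$. This gives

$$
\tfrac12(J-1)F\le\widehat D_0\le\tfrac12(J+\|z\|)F. \tag{11}
$$

**Step 2: the estimator of $\ell_N$.** Put $G=gQ$. The estimator $\widehat G=\widehat g\,\widehat Q$ has expected cost at most $C\Lambda^C$. Fix $\nu$ so that $h$ has a finite moment of this order.

Call $(N,y,z)$ *active* if $N\ge KV(y)^K$ and $\phi(\epsilon,z)>0$. Call it *admissible* if

$$
N\ge KV(y)^K,\qquad \|z\|\le1+\sqrt p\,\sigma\log(2N^{J/2}).
$$

Both properties can be checked at bounded cost. An active triple is admissible, and it stays admissible if $N$ is increased or $z$ is moved by at most one.

At admissible triples, $V(y)\le N^{1/K}$ and $N\ge K$. Hence, for any fixed $C$ and all sufficiently large $K$,

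$$
C\Lambda^C\le N^{1/8}\quad\text{at every admissible triple}. \tag{12}
$$

We use (12) finitely many times, always with constants independent of $K$. Fix $K\ge8$ large enough for all these uses.

At an admissible triple, (12) gives $y+\epsilon z\in B_y$ and $\widehat Q\in[1/2,3/2]$. Since $1\le F(z)\le pe^{\|z\|/\sigma}$, (6) gives

$$
0\le\widehat gF\le CV(y)^Ch(z),\qquad 0\le\widehat GF\le CV(y)^Ch(z). \tag{13}
$$

Set $\widehat\ell_N=\epsilon^{-p}\widehat G\phi_+$ at active triples, and $\widehat\ell_N=0$ otherwise. In the active case $V(y)\le2V(\theta)$. This proves the bound and the cost claim for $\widehat\ell_N$.

**Step 3: one weighted step.** Draw $(X,w)$ at $\theta$. Write $H=H(X,\theta)$, $L=L_1(X,\theta)$ and $\theta'=\theta+H/(N+1)$. Let $S=\{\|H\|\le N^{1/8}\}$.

Suppose $S$ occurs and either $(N,y,z)$ or $(N+1,y,z')$ is admissible. Then (12) and $z'=\lambda_\epsilon z+\epsilon'H$ give

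$$
\|z'-z\|\le2N^{-3/8}\le1,\qquad e^{-1}\le F(z')/F(z)\le e. \tag{14}
$$

When $(N,y,z)$ is admissible, the same bounds hold with $z_t$ in place of $z'$, for $0\le t\le\epsilon$.

Whenever $(N+1,y,z')$ is admissible, we have $V(y)\le2V(\theta')\le2L$. Also $\|z\|\le\|z'\|+L$, so $h(z')\le CL^Ch(z)$. By (13) and Assumption 1(ii), for each fixed $r$,

$$
wL^r\,\widehat G(\epsilon',z')F(z')\le CV(\theta)^Ch(z), \tag{15}
$$

with $C$ depending on $r$. This bound does not require $S$.

**Step 4: the defect at an inactive triple.** Here $\ell_N(\theta,y)=0$, and we take $\widehat\rho_N=w\widehat\ell_{N+1}(\theta',y)\ge0$. It vanishes unless $(N+1,y,z')$ is active. In that event, one of the following holds.

- $N<KV(y)^K$, so that $N\le CL^K$.
- $S$ fails, so that $N\le L^8$.
- $S$ occurs and $\phi(\epsilon,z)\le0$, so that $1\le\epsilon^JF(z)\le e\,\epsilon^JF(z')$ by (14).

In each case $1\le C\epsilon^JL^CF(z')$. Thus (15) gives

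$$
0\le\widehat\rho_N\le CV(\theta)^C\epsilon^Jh_N(y-\theta). \tag{16}
$$

**Step 5: the defect at an active triple.** Using $\phi_+=\phi+\phi_-$ on $S$, write

$$
\epsilon^p\rho_N=g(z)D+\lambda_\epsilon^p\,\mathbb E_\theta\bigl[(G\phi_-)(\epsilon',z');S\bigr]
+\epsilon^p\,\mathbb E_\theta\bigl[\ell_{N+1}(\theta',y);S^c\bigr], \tag{17}
$$

where

$$
D=\mathbb E_\theta\bigl[\Psi_{Q\phi}(\epsilon;H);S\bigr]-(Q\phi)(\epsilon,z).
$$

Estimate the last two terms of (17) by a weighted draw and $\widehat G$. Both estimators are nonnegative. On $S$, the triple $(N+1,y,z')$ is admissible and $\phi_-(\epsilon',z')\le\epsilon^JF(z')$. On $S^c$, we have $1\le\epsilon^JL^{4J}$. By (15), both estimators are at most $CV(\theta)^C\epsilon^Jh(z)$.

For the first term we claim that

$$
D=\epsilon^{J+2}D_0+\epsilon^{J+3}F(z)D_1, \tag{18}
$$

where $D_1$ is tame, with a constant independent of $K$. There are three remainders to estimate.

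*Taylor remainder of $\Psi$.* Expand $\Psi_{Q\phi}(\epsilon;H)$ at zero through order $J+2$. The remainder is

$$
\frac{\epsilon^{J+3}}{(J+2)!}\int_0^1(1-r)^{J+2}\,\partial_t^{J+3}\Psi_{Q\phi}(r\epsilon;H)\,dr .
$$

Draw $(X,w)$ and a uniform $r$, and put $t=r\epsilon$. The derivative divided by $F(z)$ equals $e^\Delta$ times a polynomial, where

$$
\Delta=-\tfrac12(z_t-z)^\top\Sigma^{-1}(z_t+z).
$$

The variables of this polynomial are $H$, $z$, $t$, $\lambda_t^{\pm1}$, $\sigma^{-1}$, the entries of $\Sigma^{-1}$, the coefficients of the $Q_j$, and the known ratios

$$
1/F(z),\qquad \cosh(z_{t,i}/\sigma)/F(z),\qquad \sinh(z_{t,i}/\sigma)/F(z).
$$

On $S$ these ratios are bounded by $e$. Moreover, by (12), (14) and Lemma 3, $\Delta$ has an estimator bounded by $N^{-3/8}C\Lambda^C\le1$. Lemma 2(i) therefore gives a bounded estimator of $e^\Delta$. After multiplication by $w\mathbf 1_S$, Assumption 1(ii) controls the powers of $H$. So this remainder contributes $\epsilon^{J+3}F$ times a tame quantity.

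*Removal of the cutoff.* The Taylor polynomial divided by $F(z)$ is a polynomial in $(\epsilon,H)$ with tame coefficients. Removing $\mathbf 1_S$ from its expectation produces terms $\mathbb E_\theta[H^\alpha;S^c]$. Each is $\epsilon^{J+3}$ times a tame quantity, because

$$
\epsilon^{-J-3}\,w|H^\alpha|\mathbf 1_{S^c}\le wL^{|\alpha|+4(J+3)} .
$$

*Taylor remainders of the moments.* Expand each $M_\alpha(y+\epsilon z)$ through order $J+2$. The remainder is $\epsilon^{J+3}$ times a finite sum of weighted integrals of $z^\tau\partial^\tau M_\alpha(y+r\epsilon z)$ over $r\in[0,1]$. The segment lies in $B_y$, so drawing $r$ uniformly and applying Lemma 3 shows that these integrals are tame.

What remains is a polynomial in $\epsilon$. Through order $J+2$ it agrees with $\mathcal D(Q\phi)$, and its higher coefficients are $F$ times tame quantities. Together with (10), this proves (18).

By (12), $\epsilon|\widehat D_1|\le1$. Hence (11) and $J\ge10$ give

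$$
0\le\widehat D:=\epsilon^{J+2}\bigl(\widehat D_0+\epsilon F\widehat D_1\bigr)\le C\epsilon^JF .
$$

Multiply by an independent $\widehat g$, and use (13) and $V(y)\le2V(\theta)$. This shows that (16) also holds at active triples.

Since $\epsilon^J=N^{-b-1}\le2^{b+1}\omega_N$, we obtain (3) for suitable $m$ and $C_*$. Apart from boundedly many operations, all estimators were invoked at admissible triples with time $N$ or $N+1$. By (12), the expected cost of $\widehat\rho_N$ is at most $CN$. This proves (a). In particular, $\ell_N\ge0$ and $\rho_N\ge0$.

**Step 6: the representation.** By Assumption 1(iii), $V(\theta_N)^k\prod_{j>N}(1+C_kj^{-2})$ is a nonnegative supermartingale. Therefore

$$
\sup_N\mathbb EV(\theta_N)^k\le e^{C_k}V(\theta_n)^k,\qquad \sup_NV(\theta_N)<\infty\quad\text{a.s.} \tag{19}
$$

With Assumption 1(ii), this makes $(\theta_N)$ an $L^2$-bounded martingale, so it converges. The radii of the balls $B_{\theta_N}$ are almost surely bounded below, so $\theta_\infty\in\Theta$.

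The definition of $\rho_N$ gives

$$
\mathbb E\,\ell_N(\theta_N,y)=\ell_n(\theta_n,y)+\sum_{j=n}^{N-1}\mathbb E\,\rho_j(\theta_j,y). \tag{20}
$$

Let $f\ge0$ be bounded and continuous. In $\int f(y)\ell_N(\theta_N,y)\,dy$, substitute $y=\theta_N-z/\sqrt N$. Almost surely, for each $z$, the new integrand converges to $f(\theta_\infty)$ times the $\mathcal N_p\{0,\Sigma(\theta_\infty)\}$ density at $z$. Indeed, $V$ is bounded near $\theta_\infty$, $\Sigma$ is continuous, and $Q\phi\to1$.

By (3), the integrand is at most $\|f\|_\infty C_*U(\theta_N)h(z)$. By (19), the integral therefore converges to $f(\theta_\infty)$ almost surely and is bounded in $L^2$. Its expectation converges to $\mathbb Ef(\theta_\infty)$. Integrating (20) against $f$ and applying monotone convergence proves (5). ∎

### A.3 Proof of Theorem 2

**Simulation of (4).** At state $\theta$ and step $j$, draw $(X,w)$ and put

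$$
\theta'=\theta+H(X,\theta)/j,\qquad R=wU(\theta')/U(\theta).
$$

Assumption 1 gives $0\le R\le\bar R(\theta):=\beta+C_mV(\theta)^{C_m}$ and

$$
\frac{\mathbb ER}{\beta_j}\le\frac{1+C_mj^{-2}}{1+2C_mj^{-2}}\le1-\frac1{3j^2}.
$$

One draw yields a coin with probability $\mathbb ER/\bar R$. Lemma 1, with $A=\bar R/\beta_j$, turns these into a coin with probability $\mathbb ER/\beta_j$, at expected cost at most $C\bar Rj^2$.

If this coin fails, kill the path. Otherwise generate fresh pairs $(\theta',R)$ until one is accepted, accepting each with probability $R/\bar R$. The resulting transition is (4). The unconditional expected number of pairs is $(\mathbb ER/\beta_j)(\bar R/\mathbb ER)\le\bar R$.

**Exactness.** Iterating (4), for $f\ge0$,

$$
\mathbb E\bigl[f(\widetilde\theta_N);\text{ alive}\bigr]
=\frac{\mathbb E\{f(\theta_N)U(\theta_N)\}}{U(\theta_n)\prod_{j=n+1}^N\beta_j}. \tag{21}
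$$

A trial selects the first branch with probability $\omega_\circ$, and a horizon $N\ge n$ with probability $\omega_N$. Both acceptance probabilities lie in $[0,1]$, by (3), $\beta\omega_\circ\ge1$ and $\prod_{j\ge2}\beta_j\le\beta$. By unbiasedness, (21) and (5), the accepted value has subprobability density

$$
\frac{\ell_n(\theta_n,y)+\sum_{N\ge n}\mathbb E\rho_N(\theta_N,y)}{\beta C_*U(\theta_n)}
=\frac{\pi_n(y)}{\beta C_*U(\theta_n)} .
$$

So the output has law $\Pi_n$, and the number of trials is geometric with mean $\beta C_*U(\theta_n)$.

**Cost.** By (19) and (21), $\mathbb E[\bar R(\widetilde\theta_j);\text{ alive}]\le CV(\theta_n)^C$ for every $j$. A path to time $N$ therefore has expected cost at most $CV(\theta_n)^CN^3$. By Theorem 1(a), the expected cost of one trial is at most

$$
CV(\theta_n)^C\Bigl(1+\sum_{N\ge n}\omega_NN^3\Bigr)\le CV(\theta_n)^C,
$$

since $b\ge4$. The expected number of steps in one trial is at most

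$$
\sum_{N\ge n}\omega_N(N-n)=\tfrac12\sum_{j>n}j^{-b}\le n^{1-b}.
$$

Wald's identity gives both bounds. ∎

### A.4 Proof of Theorem 3

The proof of Lemma 3, applied to monomials in $s$, shows that raw-score moments and their derivatives are tame using only evaluations of $s$. In particular, $I(y)$ is tame. Here $\Sigma=I^{-1}$, so $I(y)\succeq\sigma(y)^{-2}I_p$. The determinant argument of Lemma 3 then shows that $I(y)^{-1}$ is tame.

Each $M_\alpha$ is a polynomial in the entries of $I^{-1}$ and the raw-score moments, and $\partial_iI^{-1}=-I^{-1}(\partial_iI)I^{-1}$. Hence every $\partial^\tau M_\alpha(y)$ is tame using only raw scores.

These quantities are the only random inputs to $\widehat g$ and $\widehat Q$. Thus $\widehat\ell_n$ can be generated from raw scores. Appendix A.2 allows any sufficiently large $\nu$ and $K$, so we may choose the constants to make Theorem 1 hold with this estimator.

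By (3), (5) and (19),

$$
\delta:=1-\int\ell_n(\theta_n,y)\,dy\le C_*\sum_{N\ge n}\omega_N\,\mathbb EU(\theta_N)
\le\bar\delta:=\tfrac12\beta C_*U(\theta_n)n^{-b}.
$$

If $\bar\delta>1/2$, return $\theta_n$; the error is at most $1<2\bar\delta$. Otherwise, repeat the proposal and test in step 2 of Algorithm 1 until acceptance. This takes at most $2\beta C_*U(\theta_n)$ trials on average, and the output has density $\ell_n(\theta_n,\cdot)/(1-\delta)$. Since $\ell_n(\theta_n,\cdot)\le\pi_n$, the total variation error is at most $\delta$. ∎

### A.5 Proof of Theorem 4

**The family.** Let $\varepsilon_0,\dots,\varepsilon_p$ be independent, with density proportional to $\cosh(\cdot)^{-8}$. For a smooth function $\chi$, consider the model

$$
X=(\chi(\theta),\theta)+(\varepsilon_0,\dots,\varepsilon_p),\qquad\theta\in\mathbb R^p .
$$

Put $\xi_i=8\tanh\varepsilon_i$ and $\xi=(\xi_1,\dots,\xi_p)$. The score at the generating parameter is $\xi+\xi_0\nabla\chi(\theta)$. Each $\xi_i$ is symmetric, with variance $v>0$ and density proportional to $(1-t^2/64)_+^3$. This density is $C^2$ with compact support.

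Fix a nonzero $\psi\in C_c^\infty(\mathbb R^p)$, and let $\psi_j(\theta)=\psi(j^2\theta_1,j\theta_2,\dots,j\theta_p)$, where the subscripts on $\theta$ denote coordinates. The family consists of the models with

$$
\chi=a\psi_j(\cdot-u),\qquad j\ge1,\quad u\in\mathbb R^p,\quad 0\le a\le e^{-j^2}.
$$

Since $e^{-j^2}j^{2k}\le k!$, the derivatives of each order are bounded uniformly over the family. Also $\Sigma\succeq vI_p$. So Assumption 1 holds with common constants and a constant $V$.

**A consequence of finite expected cost.** Suppose an increment-only sampler is exact on the family and has a finite expected number of queries when $\chi=0$. Let $\mu(A)$ be its expected number of queries in the set $A$ under that model.

Expand the density of $\xi$ to second order, average over $\xi_0$, and use $\mathbb E\xi_0=0$. This shows that the laws of $\xi+\xi_0d$ and $\xi$ are within $C\|d\|^2$ in total variation, for every $d\in\mathbb R^p$.

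Run the sampler under $\chi$ and under $0$ with the same internal randomness, coupling the answers maximally until they first differ. A union bound over the queries gives

$$
\|\Pi_n^\chi-\Pi_n^0\|_{\mathrm{TV}}\le Ca^2\int\|\nabla\psi_j(\theta-u)\|^2\,\mu(d\theta). \tag{22}
$$

**First variation of the posterior.** Let $T_N=\sum_{i>N}\xi^{(i)}/i$, where the $\xi^{(i)}$ are independent copies of $\xi$. For a real Schwartz function $f$, put $f_N(\theta)=\mathbb Ef(\theta+T_N)$. Telescoping $f_N(\theta_N-u)$ along the chain under $\chi$ gives

$$
\int f(y-u)\,(\Pi_n^\chi-\Pi_n^0)(dy)
=\sum_{N\ge n}\mathbb E^\chi\Bigl[f_N\Bigl(\theta_N-u+\frac{a\xi_0\nabla\psi_j(\theta_N-u)}{N+1}\Bigr)-f_N(\theta_N-u)\Bigr],
$$

with $\xi_0$ independent of $\theta_N$.

Expand each term to second order. The linear terms have mean zero. For fixed $j$ and $f$, the remainders sum to $O(a^3)$. As $a\downarrow0$, each $\theta_N$ converges in law to its counterpart under $\chi=0$. Dividing by $a^2$ and using (22) and dominated convergence, we obtain

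$$
\Bigl|\sum_{N\ge n}\frac{\mathbb E^0\{(\nabla\psi_j^\top\nabla^2f_N\nabla\psi_j)(\theta_N-u)\}}{(N+1)^2}\Bigr|
\le C\|f\|_\infty\int\|\nabla\psi_j(\theta-u)\|^2\,\mu(d\theta).
$$

Integrate over $u\in\mathbb R^p$. By Fubini's theorem, the law of $\theta_N$ and the locations of the queries drop out:

$$
\Bigl|\sum_{N\ge n}\frac1{(N+1)^2}\int\nabla\psi_j^\top\nabla^2f_N\nabla\psi_j\Bigr|
\le C\|f\|_\infty\,\mu(\mathbb R^p)\int\|\nabla\psi_j\|^2 .
$$

As $j\to\infty$, the matrix-valued measures with densities $\nabla\psi_j\nabla\psi_j^\top/\int\|\nabla\psi_j\|^2$ converge weakly to $e_1e_1^\top\delta_0$. Hence

$$
\mathcal L(f):=\sum_{N\ge n}\frac{\mathbb E\,\partial_1^2f(T_N)}{(N+1)^2}
\quad\text{satisfies}\quad
|\mathcal L(f)|\le C\mu(\mathbb R^p)\|f\|_\infty .
$$

By the Riesz representation theorem, $\mathcal L$ is integration against a finite signed measure. Dominated convergence then gives

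$$
\mathcal L\{f(R\,\cdot)\}\to0\quad\text{as }R\to\infty,\qquad\text{for every Schwartz } f \text{ with } f(0)=0. \tag{23}
$$

**The contradiction.** This step is a version of the classical obstruction of de Leeuw and Mirkil (1964). Since $p\ge2$, the function $t_1^2/\|t\|^2$ is not constant. We can therefore choose a real $\zeta\in C_c^\infty(\mathbb R^p\setminus\{0\})$ with

$$
\int\zeta(t)\,dt=0,\qquad\int\zeta(t)\frac{t_1^2}{\|t\|^2}\,dt\ne0 .
$$

The Schwartz function $f(\theta)=\int\cos(t^\top\theta)\zeta(t)\,dt$ vanishes at zero. Let $\varphi_N$ be the characteristic function of $T_N$, which is real. Then

$$
\mathcal L\{f(R\,\cdot)\}=-\int t_1^2\,\zeta(t)\sum_{N\ge n}\frac{R^2\varphi_N(Rt)}{(N+1)^2}\,dt .
$$

Near zero, the logarithm of the characteristic function of $\xi$ is $-v\|t\|^2/2+O(\|t\|^4)$. So there are $A,c>0$ such that, uniformly on the support of $\zeta$ and for large $R$,

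$$
|\varphi_N(Rt)|\le e^{-cR^2/N}\quad(N\ge AR),\qquad
|\varphi_N(Rt)|\le|\varphi_{\lceil AR\rceil}(Rt)|\le e^{-cR}\quad(N<AR).
$$

The terms with $N<AR$ thus contribute $o(1)$. If $N/R^2\to r>0$, then $\varphi_N(Rt)\to e^{-v\|t\|^2/(2r)}$. By dominated convergence, the inner sum converges boundedly to

$$
\int_0^\infty r^{-2}e^{-v\|t\|^2/(2r)}\,dr=\frac{2}{v\|t\|^2}.
$$

Therefore $\mathcal L\{f(R\,\cdot)\}\to-(2/v)\int\zeta(t)\,t_1^2\|t\|^{-2}\,dt\ne0$, which contradicts (23). ∎

### A.6 Proof of Corollary 1

**A sufficient condition on $\mathbb R^p$.** Let $w\equiv1$. Suppose that $\|\Sigma^{-1}\|$, $H$, $s$, and all derivatives of $H$ and $s$ grow at most polynomially in $c$, uniformly in $x$. Suppose also that, for every $k$,

$$
\sup_c\,(1+\|c\|)^{-k}\,\mathbb E_c\|H\|^k<\infty. \tag{24}
$$

Take $V(c)=A(1+\|c\|^2)^d$, with a large integer $d$ and a large $A\ge2d$. Since $\|\nabla\log V\|\le d$, parts (i) and (ii) of Assumption 1 hold. For (iii), expand the polynomial $V(c+H/N)^k$ in powers of $1/N$. The linear term has mean zero. By (24), each higher coefficient has expectation bounded by a constant times $V(c)^k$.

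**Part (b), and part (a) with $H=s$.** The score $T-\mathbb E_cT$ is bounded. Its derivatives are, up to sign, cumulants of the bounded vector $T$, so they are bounded too. It remains to bound $I(c)$ below.

Let $\mathcal X$ be the manifold, equipped with its uniform probability measure. Let $\mathcal P$ be the space of restrictions to $\mathcal X$ of polynomials of degree at most $\deg T$. It is finite-dimensional, consists of analytic functions, and is invariant under a transitive group of isometries.

Since $\mathcal X$ is connected, there is an $r$ such that the Taylor polynomial of degree $r$ at a given point determines an element of $\mathcal P$. Taylor's theorem, equivalence of norms and invariance give $a,\delta_0>0$ such that

$$
\int_{B(x_0,\delta)}f^2\ge a\,\delta^{2r+\dim\mathcal X}\int_{\mathcal X}f^2,
\qquad f\in\mathcal P,\quad x_0\in\mathcal X,\quad\delta\le\delta_0 .
$$

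Take $x_0$ to be a mode of $p(\cdot\mid c)$, and $\delta=\delta_0/(1+\|c\|)$. The density is at least one at $x_0$, so it is bounded below on this ball uniformly in $c$. For a unit vector $e$, apply the inequality to $f=e^\top(T-\mathbb E_cT)$. By minimality, $\int f^2\ge\lambda_{\min}\{I(0)\}>0$. Hence $\|I(c)^{-1}\|$ grows at most polynomially.

**Part (a) with $H=I^{-1}s$.** The preceding bounds give polynomial growth of $H$ and its derivatives, and $\Sigma^{-1}=I\preceq I_p$. Only (24) remains.

Write $c=\kappa\mu$ with $\|\mu\|=1$, and put $t=1-\mu^\top X$. The density of $t$ on $(0,2)$ is proportional to $e^{-\kappa t}\{t(2-t)\}^{(p-3)/2}$. As $\kappa\to\infty$, the variable $\kappa t$ therefore converges, with all moments, to a gamma variable of shape $(p-1)/2$.

By rotational symmetry, $I(c)$ has radial eigenvalue $\operatorname{Var}(t)\asymp\kappa^{-2}$ and tangential eigenvalue $\mathbb E\{t(2-t)\}/(p-1)\asymp\kappa^{-1}$. Thus, for $\kappa\ge1$,

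$$
\|H\|\le C\bigl(\kappa^2|t-\mathbb Et|+\kappa\sqrt t\bigr).
$$

Every $L^k$ norm of the right side is $O(\kappa)$. For $\kappa\le1$, $H$ is bounded. This proves (24).

**Part (c).** Let $a$ be the shape and put $Z=X/\theta$. Then

$$
\Sigma=\theta^2/a,\qquad s=a(X-\theta)/\theta^2,\qquad w=2^ae^{-aZ/2}.
$$

Take $V(\theta)=A(\theta+\theta^{-1})^2$ with $A=\max(4,a)$. The radius of $B_\theta$ is at most $\theta/4$, and $\Sigma\ge1/V$, so (i) holds.

An update multiplies $\theta$ by $1+(Z-1)/N\ge1/2$. Hence $L_k$ is bounded by a polynomial in $V(\theta)$ and $Z$, and the weight absorbs the powers of $Z$. This gives (ii).

Finally, under the model the law of $Z$ does not depend on $\theta$, and it has mean one. Taylor's theorem gives $\mathbb E\{1+(Z-1)/N\}^j=1+O(N^{-2})$ for every integer $j$. Since $V^k$ is a positive combination of integer powers of $\theta$, (iii) follows. ∎
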